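# Minimizing the Volume-Regularized Penalty for Class Probabilities Is NP-Hard with Three Classes and Two Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing the class probability estimator of Bai, Rosenberg, Wu and Sclaroff, which minimizes a nearest-neighbor squared loss plus the volume of the estimator's graph. Fix $N\ge2$ features, $L\ge3$ classes and $\alpha>0$. We prove that, for $m$ training points, approximating the infimum of this penalty within $m^{-\alpha}$ is NP-hard. Even the predicted labels are hard to imitate. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time learner can guarantee, uniformly over distributions with smooth class probabilities, to agree with an $m^{-\alpha}$-minimizer on a fraction $\frac12+\delta$ of test points. This holds for i.i.d. samples under every power-law schedule in which the regularization scale exceeds the nearest-neighbor scale. The thresholds on $N$ and $L$ are sharp: if $N=1$ or $L=2$, with both fixed, the penalty can be minimized to inverse polynomial accuracy in polynomial time.

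## 1. Introduction

A regularized estimator is defined by an optimization problem, and guarantees about its optimum are useful to the extent that the optimum can be found. For convex losses with norm penalties this is seldom an obstacle. For geometric penalties it may be.

Bai et al. (2015) regularize an estimator $\boldsymbol f$ of the class probabilities by the volume of its graph. One formula and one gradient flow then cover any number of classes. Their Bayes consistency theorem (Theorem 2, Appendix B) assumes that the flow starts in the stable manifold of the *global* minimizer. A natural improvement would replace this assumption with an efficient procedure that reaches the global minimum.

In this work, we show that for multiclass problems no such procedure exists in the worst case, under standard complexity assumptions. We construct data for which the predictions of every sufficiently accurate minimizer draw a minimum Steiner tree. Only three classes occur in the construction, and the third has arbitrarily small probability everywhere.

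We make three contributions:

- NP-hardness of minimizing the penalty to inverse polynomial accuracy, for every fixed $N\ge2$ and $L\ge3$.
- A lower bound for imitating the minimizer's predictions from i.i.d. samples, in the same range of $N$ and $L$.
- A polynomial-time algorithm for all remaining fixed $N$ and $L$, when the regularization parameter and the accuracy are at least inverse polynomial.

## 2. Method Overview

### 2.1 Variational formulation

Let $\mathcal X=[0,1]^N$, and let $\mathcal M$ be the set of Lipschitz maps from $\mathcal X$ to the simplex $\Delta^{L-1}\subset\mathbb R^L$. For a training set of size $m$, let $\hat{\boldsymbol\eta}(\boldsymbol x)$ be the average of the one-hot labels of the $k$ nearest neighbors of $\boldsymbol x$, with ties broken by index. For $0<\lambda\le1$, the penalty in the consistency theorem of Bai et al. is

$$
\mathcal P(\boldsymbol f)=\int_{\mathcal X}|\boldsymbol f-\hat{\boldsymbol\eta}|^2\,d\boldsymbol x+\lambda\mathcal P_G(\boldsymbol f),\qquad
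\mathcal P_G(\boldsymbol f)=\int_{\mathcal X}\sqrt{\det(I+D\boldsymbol f^{T}D\boldsymbol f)}\,d\boldsymbol x. \tag{1}
$$

By mollification, restricting to smooth maps does not change the infimum. We call $\boldsymbol f$ an *$\epsilon$-minimizer* if $\mathcal P(\boldsymbol f)\le\inf_{\mathcal M}\mathcal P+\epsilon$. We do not assume that the infimum is attained. The plug-in classifier is $h_{\boldsymbol f}=\arg\max_\ell f^\ell$.

### 2.2 Main results and geometric idea

**Theorem 1.** *Fix $N\ge2$, $L\ge3$, $\alpha>0$ and $k=1$. Given a training set of size $m$ and a rational $\lambda\in[1/m,1]$, it is NP-hard to approximate $\inf\mathcal P$ within $m^{-\alpha}$. This remains true when the training points form a regular grid.*

**Theorem 2.** *Fix $N\ge2$, $L\ge3$, $\alpha>0$, $0<\delta<\frac12$, and rationals $\beta>0$, $\kappa\ge0$ with $N\beta+\kappa<1$. Set $\lambda=m^{-\beta}$ and $k=\lceil m^\kappa\rceil$. Suppose a randomized polynomial-time learner outputs a polynomial-time classifier $h$ and has the following guarantee for all sufficiently large $m$.*

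*For every distribution $P$ with smooth class probabilities and marginal density at least $\delta/4$, given $m$ i.i.d. samples, with probability at least $2/3$ there is an $m^{-\alpha}$-minimizer $\boldsymbol f$ such that*

$$P\big(h(\boldsymbol x)=h_{\boldsymbol f}(\boldsymbol x)\big)\ge\tfrac12+\delta .$$

*Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

The condition $N\beta+\kappa<1$ says that $\lambda$ exceeds the nearest-neighbor scale $(k/m)^{1/N}$ by a power of $m$. The guarantee is uniform in $P$, and our hard distributions depend on $m$. The theorem therefore does not conflict with consistency for a fixed distribution.

**Theorem 3.** *Fix $N$ and $L$ with $N=1$ or $L=2$. For any $k$, a piecewise linear $\epsilon$-minimizer can be computed in time polynomial in the input size, $1/\lambda$ and $1/\epsilon$.*

Theorem 3 follows from convexity and is proved in Appendix A.

The lower bounds come from the $2\times2$ minors in the volume element. At small spatial scales these minors force $\boldsymbol f$ to have almost zero Jacobian. If the data wind around a loop in the simplex, $\boldsymbol f$ must then undo the winding along thin walls that join the vortices of the data. We put gates in the way of these walls. Opening a gate has a fixed price, however many walls pass through it. Choosing which gates to open is a Steiner problem.

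### 2.3 More on related work

In imaging, $\mathcal P_G$ is the Beltrami regularizer (Sochen et al., 1998). Möllenhoff & Cremers (2019) give a convex relaxation for a class of energies that includes it. They expect global optimization to be difficult when dimension and codimension both exceed one, by analogy with discrete labeling problems (Li et al., 2016). We know of no earlier hardness proof for (1).

The closest hardness results draw on freedom that (1) lacks. Alexeev & Ward (2010) use a truncated quadratic penalty and an arbitrary linear operator. The least-area results of Agol et al. (2006) and Dunfield & Hirani (2011) take the ambient manifold as part of the input. Here the space is a fixed convex set, the integrand is fixed, and the loss is strictly convex. The idea of joining vortices by a Steiner tree appears in the hardness proof for $L^0$ phase unwrapping by Chen & Zebker (2000), where the fixed price is part of the objective. We have to produce that price from volume.

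The nonlocal behavior of graph area near singularities was proved by Acerbi & Dal Maso (1994). See Bellettini et al. (2021, 2023) for the value at one vortex and upper bounds for many. Our lower bound adapts the duality between minimal connections and Lipschitz functions (Brezis et al., 1986, 2005). The gates, and the estimate that prices them separately from the walls, are the new ingredients.

## 3. Example Formulation: Vortices and Gates

Throughout, $n\ge2$ is the size of a Steiner instance and $0<\rho\le1/(100n)$. We write $O_n(t)$ and $O_\rho(t)$ for quantities bounded in absolute value by $n^Ct$ and $\rho^{-C}t$. The constant $C$ depends only on the parameters fixed in the theorems.

### 3.1 The Steiner instance

Given terminals in the $n\times n$ grid graph, let $\mathrm{St}$ be the least number of edges in a tree containing them. Computing $\mathrm{St}$ is NP-hard with $n$ in unary. Indeed, the rectilinear Steiner problem is strongly NP-hard (Garey & Johnson, 1977, 1979), and an optimal tree can be taken in the grid (Hanan, 1966). Choose one terminal as the root.

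Replace vertex $(i,j)$ by the *block* of four *sites* $\{2i-1,2i\}\times\{2j-1,2j\}$. A site is even or odd according to its coordinate sum. A *link* is a unit segment between two sites, oriented from even to odd. Each block contains four *inner* links. Adjacent blocks are joined by two *outer* links, one in each direction. Let $B=4n(n-1)$ be the number of outer links.

A set $O$ of outer links is *feasible* if it contains a directed path of blocks from every terminal to the root. The smallest size of a feasible set is $\mathrm{St}$. Give the outer links weights $\omega_e>0$ with total at most $1/50$, and write $\omega(O)=\sum_{e\in O}\omega_e$.

Assign charge $q_p=2n^2$ to even sites and $q_p=-2n^2$ to odd sites. Then, for each nonroot terminal, add $1$ at the site $(2i,2j)$ of its block and subtract $1$ at the corresponding site of the root. The signs are unchanged and the total charge is zero. Set

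$$W=\tfrac12\sum_p|q_p|.$$

### 3.2 The target of the empirical penalty

We first build a target on the square $Q=[0,2n+1]^2$. Near each outer link $e$, use coordinates $(t,y)$ centered at its midpoint, with $t$ along the link.

**Phase.** Let
$$\vartheta(\xi)=\frac1{2\pi}\sum_pq_p\arg(\xi-p)\in\mathbb R/\mathbb Z.$$
Consider the boxes $\{|t|<1/25,\ |y|<9/20\}$ and the exterior of $[\frac14,2n+\frac34]^2$. These regions are disjoint, and on each of them $\vartheta$ has a real branch $\vartheta_j=O_n(1)$. For the exterior this uses the vanishing total charge.

Choose fixed-shape smooth cutoffs $\psi_j$ supported in these regions. They equal $1$ on the *inner boxes* $\{|t|\le1/40,\ |y|\le17/40\}$ and outside $[\frac18,2n+\frac78]^2$, respectively. Put $\phi=\vartheta-\sum_j\psi_j\vartheta_j$. This phase winds $q_p$ times around $p$, and vanishes on the inner boxes and near $\partial Q$. On $Q$,

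$$|\nabla^i\phi|=O_n\big(\operatorname{dist}(\xi,\text{sites})^{-i}\big),\qquad i=1,2. \tag{2}$$

**Loop.** Fix a smooth map $\gamma=(\gamma_1,\gamma_2)$ on $\mathbb R/\mathbb Z$ that runs once counterclockwise around the boundary of $[-1,1]\times[-\frac12,0]$. It pauses at the corners and has $\gamma(0)=(0,0)$. Thus
$$\int_0^1|\gamma_2'|=1,\qquad \int_0^1\gamma_1\gamma_2'=1.$$
Set $(a_*,w_*)=\gamma(\phi)$.

**Gates.** The *gate* of $e$ is the rectangle $\{|t|\le\omega_e/2,\ |y|\le2/5\}$. Let $b:Q\to[0,1]$ be a sum of smooth product cutoffs, each equal to $1$ on a gate and decreasing to $0$ over a distance $\rho$ in each coordinate. Its support lies in the inner boxes, where $a_*=w_*=0$. Put $v_*=w_*+b$. By (2),

$$V:=\int_Q|\nabla w_*|+\int_Q|\nabla b|=O_n(1).$$

**Cracks.** For a parameter $\Lambda\ge2$, the *crack* of $e$ is

$$C_e=\{|t|\le\omega_e/2,\ |y|\le1/(2\Lambda)\}.$$

The label predicted on the crack will reveal whether the gate is open.

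**Class probabilities.** Let $\boldsymbol e_\ell$ be the vertices of the simplex. With the orthonormal vectors $\boldsymbol u=(\boldsymbol e_1-\boldsymbol e_2)/\sqrt2$ and $\boldsymbol u'=(2\boldsymbol e_3-\boldsymbol e_1-\boldsymbol e_2)/\sqrt6$, define

$$
\Phi(a,v)=\tfrac12(\boldsymbol e_1+\boldsymbol e_2)+\tfrac18\big[(v-\tfrac12)\boldsymbol u+\rho(1+a)\boldsymbol u'\big],
\qquad
G=\Phi\Big(a_*,\ v_*-\sum_e\mathbf 1_{C_e}\Big).
$$

The map $G$ takes values in the simplex, and its third coordinate is at most $\rho$. It is constant near $\partial Q$ and has total variation $O_n(1)$.

Finally, tile the first two coordinates of $\mathcal X$ with $M^2$ scaled copies of $G$. Call the resulting map $\boldsymbol g$; it does not depend on the other coordinates. Write the scale factor as $s/8$, and tie $\Lambda$ to $\lambda$:

$$s=\frac{8}{M(2n+1)},\qquad \Lambda=\frac{s}{64\lambda}. \tag{3}$$

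### 3.3 The geometric penalty on one tile

Let $\mathcal P_{\boldsymbol g}$ denote (1) with $\boldsymbol g$ in place of $\hat{\boldsymbol\eta}$. Restricting $\boldsymbol f$ to one tile, with the other $N-2$ coordinates fixed, gives a Lipschitz map $F:Q\to\Delta^{L-1}$. Define $(a,v)$ by letting $\Phi(a,v)$ be the orthogonal projection of $F$ onto the plane of $\Phi$. With $J=\det D(a,v)$, set

$$
\mathcal E(F)=\int_Q 64\Lambda|F-G|^2+\sqrt{s^2+|\nabla v|^2+\rho^2|\nabla a|^2+(\rho/s)^2J^2}.
$$

By Cauchy–Binet, the squared volume element is $1$ plus the sum of the squared minors of $D\boldsymbol f$. Keeping only the minors that involve $a$, $v$ and the first two features gives

$$64\Lambda|Q|\,\mathcal P_{\boldsymbol g}(\boldsymbol f)\ \ge\ \operatorname{average}\mathcal E(F), \tag{4}$$

where the average is over tiles and the remaining coordinates. Equality holds if $\boldsymbol f$ repeats a single map with values in the plane of $\Phi$.

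Put $E_0=V+W+\sum_e\omega_e$. A set $O$ *prescribes* label $2$ on $C_e$ if $e\in O$, and label $1$ otherwise. Let $\mathrm{mis}_e(F,O)$ be the fraction of $C_e$ on which $h_F$ differs from the prescribed label.

**Theorem 4.** *There is an error bound*

$$\varepsilon=O_n(\rho)+O_\rho\big(s+\Lambda^{-1/4}\big) \tag{5}$$

*such that the following hold whenever $\varepsilon<1/20$.*

*(a) For every feasible $O$ there is a smooth simplex-valued $F$ in the plane of $\Phi$, constant near $\partial Q$, with*
$$\mathcal E(F)\le E_0+\omega(O)+\varepsilon.$$

*(b) For every Lipschitz $F$ with $\mathcal E(F)\le E_0+1/20$ there is a feasible $O$ with*
$$\mathcal E(F)\ge E_0+\omega(O)+\tfrac14\sum_e\omega_e\,\mathrm{mis}_e(F,O)-\varepsilon.$$

The proof is in Appendix B.

### 3.4 Reduction summary

We can make $\varepsilon$ smaller than any prescribed inverse polynomial in $n$. First take $\rho$ to be a small inverse power of $n$, and then take $\Lambda_0$ to be a large power of $n$. For any $\lambda$ below a suitable inverse power of $n$, set

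$$M=\Big\lfloor\frac1{8\lambda\Lambda_0(2n+1)}\Big\rfloor .$$

Then (3) gives $\Lambda\in[\Lambda_0,2\Lambda_0]$ and $\lambda\le s\le128\Lambda_0\lambda$, so every term of (5) is small. By (4) and Theorem 4,

$$\Big|\,64\Lambda|Q|\inf\mathcal P_{\boldsymbol g}-E_0-\min_{O\text{ feasible}}\omega(O)\Big|\le\varepsilon. \tag{6}$$

## 4. Training Sets

It remains to replace $\boldsymbol g$ by labeled data. Divide $\mathcal X$ into cubes of side $1/K$, and let $\Pi$ average over each cube.

**Lemma 5.** *Let $c=\|\hat{\boldsymbol\eta}\|_2^2-\|\boldsymbol g\|_2^2$ and*
$$\Xi=2\|\Pi(\hat{\boldsymbol\eta}-\boldsymbol g)\|_1+\frac{C_N}{K\lambda},$$
*for a suitable constant $C_N$. Then $|\inf\mathcal P-\inf\mathcal P_{\boldsymbol g}-c|\le\Xi$. For $\epsilon\le1$, every $\epsilon$-minimizer of $\mathcal P$ is an $(\epsilon+2\Xi)$-minimizer of $\mathcal P_{\boldsymbol g}$.*

*Proof.* A constant map has penalty at most $3$. Hence every $1$-minimizer of either penalty has $\int|\nabla\boldsymbol f|\le4/\lambda$. For such maps, the Poincaré inequality bounds $\|\boldsymbol f-\Pi\boldsymbol f\|_1$ by a constant times $1/(K\lambda)$. Therefore

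$$|\mathcal P(\boldsymbol f)-\mathcal P_{\boldsymbol g}(\boldsymbol f)-c|=2\Big|\int\boldsymbol f\cdot(\hat{\boldsymbol\eta}-\boldsymbol g)\Big|\le\Xi.$$

Both claims follow. ∎

### 4.1 Grid data: proof of Theorem 1

Give every outer link weight $\omega_0=1/(50B)$. Choose the parameters of §3.4, with $\lambda$ an inverse power of $n$, so that $\varepsilon\le\omega_0/10$.

Divide each cube of side $1/K$ into $K^N$ equal subcubes, and put one training point at the center of each. Then $m=K^{2N}$, and the subcubes are the Voronoi cells. Assign labels so that their frequencies in each cube are within $O(1/K)$ of the mean of $\boldsymbol g$ there. This gives $\Xi=O(1/(K\lambda))$. For $K$ a large enough power of $n$, we have $m\ge1/\lambda$ and

$$64\Lambda|Q|(\Xi+m^{-\alpha})\le\omega_0/10.$$

The cube means, $E_0$ and $c=1-\|\boldsymbol g\|_2^2$ can be computed to any inverse polynomial accuracy by quadrature. Indeed, the integrands are explicit and have polynomial Lipschitz bounds away from the sites and crack edges. Small neighborhoods of those sets contribute little, by (2).

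By Lemma 5 and (6), an $m^{-\alpha}$-approximation of $\inf\mathcal P$ now determines $\omega_0\mathrm{St}$ with error less than $\omega_0/2$. It therefore determines $\mathrm{St}$. ∎

### 4.2 Independent samples: proof of Theorem 2

**Isolating a tree.** We use the isolation lemma (Mulmuley et al., 1987). It states that if $B$ elements receive independent uniform weights $c_e\in\{1,\dots,10B\}$, then any fixed nonempty family of subsets has a unique lightest member with probability at least $9/10$. Set

$$\omega_e=(10B^2+c_e)\,\omega_0,\qquad\omega_0=1/(1000B^3).$$

The total weight is at most $1/50$, and a set with fewer links is always lighter. So with probability at least $9/10$ there is a unique lightest feasible set $O^*$. It has size $\mathrm{St}$, and every other feasible set is heavier by at least $\omega_0$. Assume this event.

For every outer link $e$ and every Lipschitz $F$,

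$$\mathcal E(F)\ge E_0+\omega(O^*)+\tfrac14\omega_0\,\mathrm{mis}_e(F,O^*)-\varepsilon. \tag{7}$$

If Theorem 4(b) supplies the set $O^*$, this is immediate. If it supplies another set, or if $\mathcal E(F)>E_0+1/20$, then $\mathcal E(F)\ge E_0+\omega(O^*)+\omega_0-\varepsilon$, which also gives (7).

**The distribution.** Fix $e$. Let $\widehat C_e\subset\mathcal X$ be the union of all copies of $C_e$, extended along the other $N-2$ coordinates. Draw features uniformly from $\mathcal X$ with probability $\delta/4$, and uniformly from $\widehat C_e$ otherwise.

By a Chernoff bound and a union bound over a grid, with probability $1-o(1)$ every point of $\mathcal X$ has its $k$ nearest neighbors within distance

$$r_m=C\big((k+\log m)/m\big)^{1/N},$$

where $C$ depends only on $N$ and $\delta$. Put $\tau=\sqrt{r_m/\lambda}$. Since $N\beta+\kappa<1$, $\tau$ is bounded by a negative power of $m$ for large $m$.

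Let the class probability $\boldsymbol\eta$ be the periodic mollification of $\boldsymbol g$ at scale $\tau\lambda$. The total variation of $\boldsymbol g$ is $O_n(1/\lambda)$, so

$$\|\boldsymbol\eta-\boldsymbol g\|_1=O_n(\tau),\qquad\operatorname{Lip}(\boldsymbol\eta)=O\big(1/(\tau\lambda)\big).$$

This distribution can be sampled in polynomial time, with negligible total variation error in the polynomially many bits that the algorithms read.

**Sampling error.** Condition on features satisfying the bound $r_m$. The bias of $\hat{\boldsymbol\eta}(\boldsymbol x)$ is at most $r_m\operatorname{Lip}(\boldsymbol\eta)=O(\tau)$. Values of $\hat{\boldsymbol\eta}$ at points more than $2r_m$ apart use disjoint labels, so they are independent.

Take $K=\lceil1/(\tau\lambda)\rceil$. Each cube average of $\hat{\boldsymbol\eta}$ then has variance $O((r_mK)^N)=O(\tau^2)$. By Markov's inequality, $\Xi=O_n(\tau)$ with probability at least $19/20$.

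**Decoding.** Average (7) over tiles and slices, and apply (4), (6) and Lemma 5. Every $m^{-\alpha}$-minimizer predicts the label prescribed by $O^*$ on $\widehat C_e$, except on a fraction at most

$$\frac4{\omega_0}\Big(2\varepsilon+64\Lambda|Q|\,(m^{-\alpha}+2\Xi)\Big).$$

Choose $\rho$ and $\Lambda_0$ as in §3.4, and then $m$ as a sufficiently large power of $n$, to make this at most $\delta/4$. Every such minimizer then predicts the prescribed label with $P$-probability at least $1-\delta/2$.

So with probability at least $2/3-1/20$, the learner's classifier predicts that label with $P$-probability at least $\frac12+\frac\delta2$. A vote over $O(\delta^{-2})$ fresh features decides whether $e\in O^*$ with probability at least $3/5$. Repeating $O(\log n)$ times for each $e$ recovers all of $O^*$ with probability at least $9/10$. This computes $\mathrm{St}$ in randomized polynomial time with success probability above $4/5$. ∎

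## 5. Discussion

Bai et al. compare their estimator with a soap film pulled toward the data. In that picture, our walls are vertical pieces of film. Closing off such a piece would require it to sweep across the interior of the loop, which costs too much area. It must therefore run on until it meets an opposite vortex. With two classes the simplex is an interval, so there is no such loop.

The result also applies to color denoising. For $N=2$ and $L=3$, the function $\hat{\boldsymbol\eta}$ in §4.1 is an image of pure red, green and blue pixels. Projection onto the simplex increases neither term of (1). Hence the infimum of the continuum Beltrami denoising energy over $\mathbb R^3$-valued maps is NP-hard to approximate within $m^{-\alpha}$, where $m$ is the number of pixels.

Our theorems concern the integrated loss in the consistency theorem of Bai et al. They do not concern the RBF implementation used in their experiments.

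## 6. Conclusion

For fixed $N$ and $L$, and assuming $\mathsf P\ne\mathsf{NP}$, the penalty (1) can be minimized to inverse polynomial accuracy in polynomial time exactly when $N=1$ or $L=2$. In all other cases, no choice of initialization, flow or convex relaxation gives such a guarantee. Whether a fixed additive accuracy can always be reached in polynomial time remains open.

## A. Proof of Theorem 3

If $N=1$ or $L=2$, then $D\boldsymbol f$ has rank at most one. Hence $\mathcal P_G(\boldsymbol f)=\int\sqrt{1+|\nabla\boldsymbol f|^2}$, and $\mathcal P$ is convex.

Take any $1$-minimizer. As in Lemma 5, $\int|\nabla\boldsymbol f|\le4/\lambda$. Extend it by reflection and convolve with a radial mollifier at scale $\tau$. The result stays in the simplex, and its volume does not increase, by Jensen's inequality. Its loss changes by $O(\tau/\lambda)$, and its second derivatives are $O(\tau^{-2})$. Linear interpolation on a regular triangulation of mesh $\tau^3$ changes the penalty by a further $O(\tau)$.

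For $\tau$ a small multiple of $\epsilon\lambda$, it therefore suffices to minimize over piecewise linear maps on this triangulation, to accuracy $\epsilon/2$. This is a convex problem over a product of polynomially many simplices, with a polynomial Lipschitz bound. Its coefficients can be computed in polynomial time, because $\hat{\boldsymbol\eta}$ is constant on the cells of an arrangement of at most $m^2$ hyperplanes in fixed dimension. The ellipsoid method solves it (Grötschel et al., 1988). ∎

## B. Proof of Theorem 4

In this appendix, $\varepsilon$ denotes a bound of the form (5) that may increase from line to line.

### B.1 The upper bound

Let $O$ be feasible. Put flow $n^2$ on every inner link. Then send one unit from each nonroot terminal to the root, between the sites whose charges were changed. Use a simple path that crosses inner links in either direction and links of $O$ in their own direction.

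There are fewer than $n^2$ such paths, so the resulting flows $\mu_e$ are nonnegative integers. They vanish on outer links not in $O$, and the net outflow at $p$ is $q_p$. Every link leaves an even site, so $\sum_e\mu_e=W$.

Using the principal argument, define

$$
\tilde\phi(\xi)=\sum_{e=(p,p')}\frac{\mu_e}{2\pi}\operatorname{Arg}\frac{\xi-p}{\xi-p'}-\sum_j\psi_j\vartheta_j .
$$

This is a bounded real lift of $\phi$. It jumps by $\mu_e$ across each link $e$ and is smooth off the links.

Let $\Theta$ be a primitive of $\sqrt{(\gamma_2')^2+\rho^2(\gamma_1')^2+\rho^2}$. It is a smooth diffeomorphism of $\mathbb R$, with $\Theta'=|\gamma_2'|+O(\rho)$ and $\Theta(t+1)-\Theta(t)=1+O(\rho)$. By (2), the total variation of $\Theta(\tilde\phi)$ is at most $\int|\nabla w_*|+W+O_n(\rho)$.

Mollify $\Theta(\tilde\phi)$ at a small scale $\tau$ and apply $\Theta^{-1}$. Call the result $\phi_\tau$, and set $(a,w)=\gamma(\phi_\tau)$. Mollification does not increase total variation, so

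$$\int_Q\sqrt{|\nabla w|^2+\rho^2|\nabla a|^2}\le\int_Q|\nabla\Theta(\phi_\tau)|\le\int_Q|\nabla w_*|+W+O_n(\rho).$$

Next we open the gates in $O$. In the inner box of each $e\in O$, multiply $b$ by a smooth cutoff in $y$. The cutoff is $0$ for $|y|\le1/(2\Lambda)$ and rises monotonically to $1$ at $|y|=1/(2\Lambda)+\tau$. The resulting function $b_\tau$ satisfies

$$\int|\nabla b_\tau|\le\int|\nabla b|+2\omega(O)+O_n(\rho).$$

Put $v=w+b_\tau$ and $F=\Phi(a,v)$. For small $\tau$, the function $\phi_\tau$ is a locally constant integer near the support of $b_\tau$, so $a=w=0$ there. Away from that support, $(a,v)=\gamma(\phi_\tau)$. Thus $J=0$ everywhere. The map $F$ is smooth, simplex-valued and constant near $\partial Q$.

As $\tau\to0$, $F$ converges to $G$ almost everywhere, with two exceptions.

- Each crack with $e\notin O$ has area $\omega_e/\Lambda$ and contributes $\omega_e$ to the loss.
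- Each opened strip extends beyond its crack by area at most $2\rho/\Lambda$, which contributes at most $2\rho$.

Hence, for small $\tau$,

$$\mathcal E(F)\le V+W+2\omega(O)+\sum_{e\notin O}\omega_e+O_n(\rho+s)\le E_0+\omega(O)+\varepsilon.$$

This proves (a).

### B.2 Setup for the lower bound

Suppose $\mathcal E(F)\le E_0+1/20$. The right side is $O_n(1)$, and the cracks have total area at most $1/\Lambda$. The terms of $\mathcal E$ therefore give

$$
\|v-v_*\|_1+\|a-a_*\|_1=O_\rho(\Lambda^{-1/2}),\qquad
\int|\nabla a|=O_\rho(1),\qquad
\int|J|=O_\rho(s). \tag{8}
$$

Write $w=\min(v,0)$ and $v^+=\max(v,0)$. Then

$$\int|\nabla v|=\int|\nabla w|+\int|\nabla v^+|,$$

and both $\|w-w_*\|_1$ and $\|v^+-b\|_1$ are at most $\|v-v_*\|_1$.

Let $D_p$ be the disc of radius $\rho$ about $p$, let $Q_\rho=Q\setminus\bigcup_pD_p$, and put $\sigma=\Lambda^{-1/4}$. For each of the pairs $(u,u_*)=(w,w_*)$ and $(v^+,b)$, decompose

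$$u=u_*+T+r,\qquad T=\max\big(-\sigma,\min(\sigma,u-u_*)\big).$$

Call the two remainders $r_-$ and $r_+$, respectively. The proof has three steps.

**Step 1:** The variation of each remainder is paid in addition to that of the target.

**Step 2:** Each vortex forces variation of $r_-$.

**Step 3:** Each gate is charged to $r_+$ and to the loss on its crack.

### B.3 Step 1

**Lemma 6.** $\displaystyle\int_Q|\nabla v|\ge V+\int_{Q_\rho}|\nabla r_-|+\int_{Q_\rho}|\nabla r_+|-\varepsilon.$

*Proof.* Treat either pair $(u,u_*)$. By (8), the set $Z=\{|u-u_*|>\sigma\}$ has area $O_\rho(\sigma)$. Almost everywhere, $\nabla r=0$ off $Z$ and $\nabla T=0$ on $Z$. Therefore

$$|\nabla u|\ge|\nabla(u_*+T)|+|\nabla r|-2|\nabla u_*|\mathbf 1_Z .$$

The last term has integral $O_\rho(\sigma)$ over $Q_\rho$.

Let $\chi$ be a smooth cutoff that vanishes on the discs $D_p$ and equals $1$ at distance at least $2\rho$ from the sites. Set

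$$\nu=\chi\,\frac{\nabla u_*}{\sqrt{\rho^2+|\nabla u_*|^2}}.$$

This field vanishes near $\partial Q$ and satisfies $|\nu|\le1$ and $\operatorname{div}\nu=O_\rho(1)$. Using (2) near the sites,

$$
\int_{Q_\rho}|\nabla(u_*+T)|\ge\int\nu\cdot\nabla u_*-\int T\operatorname{div}\nu\ge\int_Q|\nabla u_*|-O_n(\rho)-O_\rho(\sigma).
$$

Add the estimates for the two pairs. ∎

### B.4 Step 2

**Lemma 7.** *Let $U\supset D_p$ be the intersection of a disc of radius $R\in[\frac25,\frac35]$ about $p$ with finitely many half-planes. If $w=w_*=0$ on the straight part of $\partial U$, then*

$$\int_{U\setminus D_p}|\nabla r_-|\ge|q_p|R-\varepsilon .$$

*Proof.* Let $\zeta=R-\max(\rho,|\xi-p|)$, and let $\bar a$ be $a$ truncated to $[-1,1]$. Define

$$I(A,u)=\int_UA\,du\wedge d\zeta .$$

Since $d\zeta=0$ in $D_p$, we may alter $(a_*,w_*)$ there to make it Lipschitz, and redefine $T$ and $r_-$ accordingly.

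The function $\zeta$ vanishes on the curved part of $\partial U$. So for Lipschitz $A$ and $u$, with $u=0$ on the straight part, Stokes' theorem gives

$$I(A,u)=\int_U\zeta\,dA\wedge du=-\int_Uu\,dA\wedge d\zeta . \tag{9}$$

By (8) and the two forms of (9),

$$|I(\bar a,w)|\le\int|J|=O_\rho(s),\qquad |I(\bar a,T)|\le\sigma\int|\nabla a|=O_\rho(\sigma).$$

Outside $D_p$ the pair $(a_*,w_*)$ takes values in a curve, so $da_*\wedge dw_*=0$ there. Hence

$$I(a_*,w_*)=(R-\rho)\oint_{\partial D_p}a_*\,dw_*=(R-\rho)q_p.$$

Also $|\bar a-a_*|\le|a-a_*|$, so $I(\bar a-a_*,w_*)=O_\rho(\Lambda^{-1/2})$.

Since $r_-=w-w_*-T$, these estimates give $|I(\bar a,r_-)|\ge|q_p|R-\varepsilon$. The lemma follows because $|\bar a|\le1$ and $|d\zeta|\le1$. ∎

For an outer link $e$ and $|t|\le\omega_e/2$, define the depth

$$d_e(t)=\max_{|y|\le3/8}\big(1-v^+(t,y)\big)^+\in[0,1].$$

Call $e$ *open* if $d_e(t)=1$ for every such $t$. Let $O$ be the set of open links. If $e\notin O$, then $v>0$ on some segment $\Gamma_e=\{t\}\times[-\frac38,\frac38]$. In particular $w=w_*=0$ on $\Gamma_e$.

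**Corollary 8.** *We have $\int_{Q_\rho}|\nabla r_-|\ge W-\varepsilon$. If $O$ is not feasible, the bound improves to $W+\frac1{10}-\varepsilon$.*

*Proof.* For the first claim, apply Lemma 7 to the disjoint discs of radius $\frac12$ about the sites.

Suppose some terminal cannot reach the root through $O$. Let $S$ consist of the sites in the blocks that it can reach. No link leaving $S$ is open. Moreover, $\sum_{p\in S}q_p$ counts the terminals reached, so it is at least $1$. Give site $p$ the radius

$$R_p=\tfrac12+\tfrac1{10}\operatorname{sign}(q_p)\mathbf 1_S(p).$$

Sites not joined by a link are at distance at least $\sqrt2>6/5$. So two of these discs overlap only across a link $e$ from an even site in $S$ to an odd site outside $S$. Such a link is not open.

For each such link, cut both discs along the line of $\Gamma_e$. This line is at distance at least $0.49$ from both centers. The chords therefore have half-length at most $\sqrt{0.6^2-0.49^2}<3/8$, and lie in $\Gamma_e$.

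The truncated discs have disjoint interiors, and Lemma 7 applies to each. Finally,

$$\sum_p|q_p|R_p=W+\tfrac1{10}\sum_{p\in S}q_p\ge W+\tfrac1{10}.\qquad∎$$

### B.5 Step 3

**Lemma 9.** *For each outer link $e$,*

$$
\int_{\text{gate of }e}|\nabla r_+|+64\Lambda\int_{C_e}|F-G|^2\ \ge\ \omega_e\Big(1+\mathbf 1_{e\in O}+\tfrac14\mathrm{mis}_e(F,O)\Big)-\varepsilon .
$$

*Proof.* On the gate, $b=1$. Fix $t$. At some point with $|y|\le3/8$ we have $|r_+|\ge d_e(t)-\sigma$. Each of the two end intervals $3/8\le|y|\le2/5$ has length $1/40$. It therefore contains a point where $|r_+|$ is at most $40$ times the integral of $|v^+-b|$ over that interval. Summing the variation on both sides, integrating in $t$ and using (8) gives

$$\int_{\text{gate of }e}|\nabla r_+|\ge2\int d_e(t)\,dt-\varepsilon=\Lambda\int_{C_e}2d_e-\varepsilon .$$

On $C_e$ we have $G=\Phi(0,0)$. Write $F-G=\frac18v\boldsymbol u+F'$ with $F'\perp\boldsymbol u$. Since $\Lambda|C_e|=\omega_e$, it suffices to show pointwise on $C_e$ that

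$$2d_e+v^2+64|F'|^2\ge1+\mathbf 1_{e\in O}, \tag{10}$$

with an additional $\frac14$ on the right wherever $h_F$ differs from the prescribed label.

If $|F'|<1/16$, the first two coordinates of $F$ sum to more than $2/3$. In that case $h_F=1$ when $v>\frac12$, and $h_F=2$ when $v<\frac12$.

If $e\in O$, then $d_e=1$, which gives (10). A label other than $2$ requires $v\ge\frac12$ or $|F'|\ge1/16$. Either condition adds at least $\frac14$.

If $e\notin O$, use $v^+\ge1-d_e\ge0$ to obtain

$$2d_e+v^2\ge2d_e+(1-d_e)^2=1+d_e^2.$$

This gives (10). A label other than $1$ requires $|F'|\ge1/16$ or $v\le\frac12$, and the latter forces $d_e\ge\frac12$. Again either condition adds at least $\frac14$. ∎

### B.6 Completing the proof

We have

$$\mathcal E(F)\ge\int_Q|\nabla v|+64\Lambda\sum_e\int_{C_e}|F-G|^2.$$

The gates are disjoint and lie in $Q_\rho$. Lemma 6, Corollary 8 and Lemma 9 therefore give

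$$\mathcal E(F)\ge E_0+\omega(O)+\tfrac14\sum_e\omega_e\,\mathrm{mis}_e(F,O)-\varepsilon.$$

If $O$ were not feasible, Corollary 8 would add $1/10$ to the right side. This would contradict $\mathcal E(F)\le E_0+1/20$, because $\varepsilon<1/20$. Hence $O$ is feasible, and (b) follows. ∎
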